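# Free-lunch learning and synaptic fading in deep neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free-lunch learning (FLL) is the recovery of forgotten associations when other associations are relearned. In a one-layer linear network it is prevented by fading of the weights. It is shown that hidden layers reverse this conclusion. In deep rectifier networks of small norm, gradient descent on a single association approximately restores the whole input–output map after any small relative change of the layers, with an error bound that is independent of depth and width. In homogeneous networks of minimal norm at low load, the recovery after fading obeys an explicit law which does not depend on the widths, the nonlinearities or the distribution of the targets.

*Mathematics Subject Classification.* 92B20, 68T07.

*Key words and phrases.* Gradient descent, homogeneous network, spontaneous recovery, superadditivity, weight decay.

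## 1. Introduction

Revising part of a half-forgotten vocabulary tends to bring back the rest of it. The effect can be studied in three stages:

(i) two collections of associations, $A_1$ and $A_2$, are memorised;

(ii) performance on both deteriorates;

(iii) $A_2$ alone is practised, and $A_1$ is tested.

An improvement on $A_1$ at stage (iii) is known as *free-lunch learning* (FLL). It has been observed in people (Stone *et al.*, 2001) and in simulated networks (Hinton and Plaut, 1987; Atkins and Murre, 1998). Deeb and Roger (2024) found it in language models from which facts had been removed deliberately.

The mathematical theory of FLL was developed for one-layer linear networks by Stone and Jupp (2007, 2008) and Jupp and Stone (2008). Under isotropy conditions they found that FLL is very likely if the weights drift at random, and very unlikely if the weights fade towards zero. This suggests that the occurrence of FLL is evidence against synaptic decay as the cause of forgetting. The suggestion depends on whether the dichotomy survives in nonlinear networks with hidden layers.

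Recent accounts of recovery use tangent kernels (Fazel *et al.*, 2026) or a leading-order analysis of a two-layer model with normalisation (Palit *et al.*, 2026). Shachaf *et al.* (2021) solved the related problem of fine-tuning for deep linear networks. There appears to be no earlier proof of FLL for nonlinear networks of arbitrary depth in which every layer learns. This paper has two aims: (i) to give such a proof, which shows that the dichotomy does not survive; (ii) to determine how much is recovered after fading.

Section 2 sets out the model. Section 3 shows that in deep rectifier networks gradient descent on $A_2$ restores $A_1$ almost completely. Section 4 gives a universal law for the amount of recovery, according to which one hidden layer is already enough for FLL. Section 5 treats linear networks, where the load at which FLL ceases can be found exactly.

## 2. Free-lunch learning in multilayer networks

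A network with $L$ layers, $n$ input nodes and $k$ output nodes has weight vector $\mathbf w=(\mathbf W_1,\dots,\mathbf W_L)$. It sends $\mathbf x$ to $f_{\mathbf w}(\mathbf x)=\mathbf h_L(\mathbf x)$, where
$$
\mathbf h_0(\mathbf x)=\mathbf x,\qquad \mathbf h_\ell(\mathbf x)=\sigma_\ell\big(\mathbf W_\ell\mathbf h_{\ell-1}(\mathbf x)\big).
$$
The map $\sigma_L$ is the identity. Each other $\sigma_\ell$ is 1-Lipschitz and satisfies $\sigma_\ell(t\mathbf u)=t\sigma_\ell(\mathbf u)$ for $t\ge0$. Examples are rectifiers, leaky rectifiers, absolute values and sorting. In a *rectifier network* each hidden $\sigma_\ell$ applies $u\mapsto\max(u,0)$ to every coordinate. In a *linear network* each $\sigma_\ell$ is the identity.

Norms and inner products of matrices are those of Frobenius, except that $\|\cdot\|_{\rm op}$ is the operator norm. Put
$$
\|\mathbf w\|^2=\sum_\ell\|\mathbf W_\ell\|^2,\qquad M(\mathbf w)=\prod_\ell\|\mathbf W_\ell\|.
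$$

The set $A_j$ consists of $n_j$ associations $(\mathbf x_i,\mathbf d_i)$, and $N=n_1+n_2$. The inputs and targets of $A_j$ are the rows of $\mathbf X_j$ and $\mathbf D_j$, and those of $A=A_1\cup A_2$ are the rows of $\mathbf X$ and $\mathbf D$. Networks act on such matrices row by row. The three stages now take the following form.

(i) Learning produces $\mathbf w_0=(\mathbf W^0_1,\dots,\mathbf W^0_L)$ with $f_{\mathbf w_0}(\mathbf X)=\mathbf D\ne\mathbf 0$. Call $\mathbf w_0$ *balanced* if its layers have equal norms, and *minimal* if it has least norm among all solutions. Minimal solutions are those selected by a vanishingly small quadratic penalty on the weights. Rescaling the layers shows that a minimal solution is balanced and minimises $M$.

(ii) Forgetting produces $\mathbf w_1=(\mathbf W^1_1,\dots,\mathbf W^1_L)\neq\mathbf w_0$. Its *size* is
$$
\varepsilon=\max_\ell\|\mathbf W^1_\ell-\mathbf W^0_\ell\|/\|\mathbf W^0_\ell\|.
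$$
*Synaptic fading* is the case $\mathbf w_1=r\mathbf w_0$ with $0<r<1$. It has size $1-r$ and multiplies every output by $r^L$.

(iii) Relearning of $A_2$ produces $\mathbf w_2$.

The proportion of the squared error on $A_1$ that survives relearning is
$$
R=\frac{\|f_{\mathbf w_2}(\mathbf X_1)-\mathbf D_1\|^2}{\|f_{\mathbf w_1}(\mathbf X_1)-\mathbf D_1\|^2}.
$$
The measure $\delta$ of Jupp and Stone (2008) is the denominator minus the numerator, so FLL means that $R<1$.

Two models of relearning will be used. They coincide when $L=1$. In relearning by *projection*, as in Jupp and Stone (2008), $\mathbf w_2$ is any point of $\{\mathbf w:f_{\mathbf w}(\mathbf X_2)=\mathbf D_2\}$ nearest to $\mathbf w_1$. Relearning by *gradient descent* will be used for rectifier and linear networks with $k=1$. Here $\mathbf w(t)$ is an absolutely continuous path from $\mathbf w_1$ such that, for almost all $t$,
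$$
\dot{\mathbf W}_\ell=\sum_{i\in A_2}\big(d_i-f_{\mathbf w}(\mathbf x_i)\big)\mathbf J_\ell(\mathbf x_i). \tag{2.1}
$$
The gradients are given by back-propagation:
$$
\mathbf J_\ell=\mathbf b_\ell\mathbf h_{\ell-1}^T,\qquad \mathbf b_L=1,\qquad \mathbf b_{\ell-1}=\mathbf S_{\ell-1}\mathbf W_\ell^T\mathbf b_\ell, \tag{2.2}
$$
where $\mathbf S_\ell$ is the diagonal matrix of slopes of $\sigma_\ell$. At a kink any slope in $[0,1]$ is allowed, and so is any convex combination of the resulting gradients. With this convention solutions exist for all time (see Bolte and Pauwels, 2021). The results below hold for every solution.

Statements about large networks refer to the following assumptions:

(A1) the inputs are independent $N(\mathbf 0,\mathbf I_n)$ vectors, and the targets are independent of them and of each other, with a common distribution satisfying $0<\mathrm E\|\mathbf d\|^2<\infty$;

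(A2) $n,N\to\infty$, with $N/n\to\alpha\in[0,1)$ and $n_2/N\to q\in(0,1)$.

The number $\alpha$ is the *load*. Under (A1), $A_2$ is independent of $A_1$, so the individual targets in $A_1$ can be recovered only from traces left in the weights.

## 3. Recovery by gradient descent

This section concerns rectifier networks with one output, any depth $L\ge2$ and any widths. Write $\psi(\varepsilon)=\varepsilon\log(1/\varepsilon)$. In the first theorem the forgetting is arbitrary: it may be drift, fading, or a change made by an adversary. All proofs are in the Appendix.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\mathbf w_0$ be balanced, let $A_2$ consist of one association $(\mathbf x_*,d_*)$ with $d_*>0$, and put*
$$
\kappa=M(\mathbf w_0)\|\mathbf x_*\|/d_*.
$$
*After any forgetting of size $\varepsilon\le c\kappa^{-8}$, gradient descent converges to a weight vector $\mathbf w_2$ with $f_{\mathbf w_2}(\mathbf x_*)=d_*$, and*
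$$
|f_{\mathbf w_2}(\mathbf x)-f_{\mathbf w_0}(\mathbf x)|\le C\kappa^7\psi(\varepsilon)\,M(\mathbf w_0)\|\mathbf x\|\qquad\text{for all }\mathbf x\in\mathbb R^n. \tag{3.1}
$$

Forgetting of size $\varepsilon$ can multiply all outputs by $(1\pm\varepsilon)^L$. For this reason the usual perturbation bounds for deep networks require $\varepsilon\le1/L$ (Neyshabur *et al.*, 2018). Depth does not appear in (3.1).

For minimal networks with non-negative targets, such as firing rates, $M(\mathbf w_0)$ and $\kappa$ do not increase when layers are added. Indeed, any solution can be lengthened by a chain of unit weights without changing $M$, as in Timor *et al.* (2023). The theorems of this section are useful only for targets of one sign.

The constant $\kappa$ in Theorem 1 generally grows with the number of stored associations. The next theorem avoids this when a fixed proportion of them is relearned.

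**Theorem 2.** *For each $\kappa\ge1$ there are $c,C>0$, depending only on $\kappa$, with the following property. Let $\mathbf w_0$ be balanced, with*
$$
M(\mathbf w_0)\|\mathbf X\|_{\rm op}\le\kappa\|\mathbf D_2\|. \tag{3.2}
$$
*Suppose that the forgetting is either*

(a) *synaptic fading of size $\varepsilon\le c$, or*

(b) *arbitrary, of size $\varepsilon\le c/\sqrt L$.*

*If $C\psi(\varepsilon)\le\tau\le1$ then gradient descent reaches the criterion*
$$
\|f_{\mathbf w}(\mathbf X_2)-\mathbf D_2\|\le\tau\|\mathbf D_2\| \tag{3.3}
$$
*in finite time. The first weight vector $\mathbf w_2$ at which it does so satisfies*
$$
\|f_{\mathbf w_2}(\mathbf X_1)-\mathbf D_1\|\le\tau\|\mathbf D_1\|+C\psi(\varepsilon)\|\mathbf D_2\|. \tag{3.4}
$$

**Corollary.** *Assume (A1) and (A2), with non-negative targets and minimal $\mathbf w_0$. Fix $r_0\in(0,1)$, and let the weights fade so that $r^L=r_0$. There are $L_0$, $C_1$ and $C_2$, depending only on $\alpha$, $q$ and $r_0$, such that for $L\ge L_0$ gradient descent to the criterion $\tau=C_1L^{-1}\log L$ gives*
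$$
P\left(R\le C_2\Big(\frac{\log L}{L}\Big)^2\right)\to1,\qquad n\to\infty.
$$

Thus, at every load below 1, a sufficiently deep network recovers almost everything that fading has removed. The depth required does not depend on the number of associations or on the widths. With the same data and $\alpha>0$, a one-layer network is made worse by relearning.

## 4. A universal law of recovery

Now fix any depth $L\ge2$, any hidden widths, any output dimension and any maps $\sigma_\ell$ of the kind described in Section 2. Write $\boldsymbol\theta=(\mathbf W_2,\dots,\mathbf W_L)$ and $f_{\mathbf w}(\mathbf x)=F_{\boldsymbol\theta}(\mathbf W_1\mathbf x)$, and put
$$
Q(\boldsymbol\theta,\mathbf d)=\inf\{\|\mathbf u\|^2:F_{\boldsymbol\theta}(\mathbf u)=\mathbf d\}.
$$
The only requirement on the architecture is that it can represent the targets:

(A3) $\mathrm E\,Q(\boldsymbol\theta,\mathbf d)<\infty$ for some $\boldsymbol\theta$.

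For example, (A3) follows from (A1) for rectifier networks with hidden widths at least $2k$, since these can carry the positive and negative parts of $\mathbf d$ separately.

Let $(a,b)$ be the unique solution with $a,b>r$ of
$$
qa(a-r)=b(b-r),\qquad ab^{L-1}=1, \tag{4.1}
$$
and put $\lambda=rb^{L-1}$. Since $q<1$, one has $a>1>b>r$, and so $r^L<\lambda<r$.

**Theorem 3.** *Assume (A1)–(A3). Let $\mathbf w_0$ be minimal, let $\mathbf w_1=r\mathbf w_0$, and let relearning be by projection. There are $\alpha_0,C>0$, not depending on $\alpha$, such that if $\alpha\le\alpha_0$ then*
$$
\|f_{\mathbf w_2}(\mathbf X_1)-\lambda\mathbf D_1\|\le\big(C\alpha^{1/4}+o_P(1)\big)\|\mathbf D_1\|, \tag{4.2}
$$
*uniformly over the choices of $\mathbf w_0$ and $\mathbf w_2$. In particular:*

(i) *if $\alpha=0$ then $R\to(1-\lambda)^2/(1-r^L)^2<1$ in probability;*

(ii) *for all sufficiently small $\alpha$, the probability of FLL tends to 1.*

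Little is known about the structure of minimal nonlinear networks, and the proof needs no such knowledge. It shows that minimality alone forces relearning to restore the upper layers along their old directions.

Expanding (4.1) about $r=1$ gives
$$
\lim_{r\to1}\Big(\frac{1-\lambda}{1-r^L}\Big)^2=\frac1{\{1+q(L-1)\}^2}.
$$
So, with one hidden layer and slight fading, relearning half of the associations removes $5/9$ of the squared error on the other half. If $L=30$, $r=0.9$ and $q=1/2$, then the outputs on $A_1$ fade to 4% of their targets and return to 83%.

Thus, at low load, the amount of recovery is determined by the depth, the fading factor and the proportion relearned, and by nothing else.

## 5. The critical load

Sections 3 and 4 require the depth to be large or the load to be small. Linear networks show why a condition of this kind is to be expected. For $L\ge2$ and $0\le\pi\le1$, let $\Lambda(\pi)$ be the unique positive root of
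$$
(\Lambda/r)^{2L/(L-1)}=\pi+(1-\pi)\Lambda^2. \tag{5.1}
$$

**Theorem 4.** *Assume (A1) and (A2). In a linear network with one output and $L\ge2$, let $\mathbf w_0$ be minimal, let $\mathbf w_1=r\mathbf w_0$, and let $\mathbf w_2$ be the limit of gradient descent. Then, in probability,*
$$
R\to\frac1{1-q\alpha}\left(\frac{1-\Lambda(\pi_\alpha)}{1-r^L}\right)^2,\qquad \pi_\alpha=\frac{q(1-\alpha)}{1-q\alpha}. \tag{5.2}
$$
*There is a critical load $\alpha_c\in(0,1)$ such that the probability of FLL tends to 1 if $\alpha<\alpha_c$ and to 0 if $\alpha>\alpha_c$.*

The description of the limit of gradient descent which underlies (5.1) is essentially that of Shachaf *et al.* (2021). For $L=1$ only the first factor in (5.2) is present, which gives the negative conclusion of Jupp and Stone (2008). For $L=2$ and $q=1/2$, $\alpha_c$ tends to $(5-\sqrt5)/4\approx0.69$ as $r\to1$.

With orthonormal inputs and positive targets, a rectifier network of width one follows the same path as a linear network. Its error on $A_1$ then stays above $(1-r)\|\mathbf D_1\|$, because $\Lambda\le r$. Hence the dependence on $\varepsilon$ in Theorems 1 and 2 is best possible apart from the logarithm.

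Thus relearning after fading has two opposing effects: interference between the inputs, and regrowth of the layers that all associations share. A one-layer network has only the first.

## Appendix: Proofs of theorems

Multiplying all weights by $s>0$, inputs by $s'>0$ and targets by $s^Ls'$ changes only the unit of time. This will be used to normalise. Every version of the gradient (2.2) satisfies
$$
\langle\mathbf J_\ell(\mathbf x),\mathbf W_\ell\rangle=f_{\mathbf w}(\mathbf x),\qquad \frac{d}{dt}f_{\mathbf w(t)}(\mathbf x)=\sum_\ell\langle\mathbf J_\ell(\mathbf x),\dot{\mathbf W}_\ell\rangle\quad\text{a.e.} \tag{A.1}
$$
The first identity follows from $\mathbf S_\ell\mathbf W_\ell\mathbf h_{\ell-1}=\mathbf h_\ell$. In the second, the slopes chosen at kinks do not matter, because an absolutely continuous function has derivative zero almost everywhere on its zero set.

Theorems 1 and 2 rest on the following lemma, which says that perturbing all the layers does little more than multiply the output by a constant. It is known that a bound on $M$ forces many layers to be nearly of rank one (Golowich *et al.*, 2018; Timor *et al.*, 2023), and El Harzli *et al.* (2026) related such layers to stability under changes of the training set. Here the bound is used to obtain a geometric contraction which persists under perturbation of the weights.

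**Lemma.** *There are absolute constants $c,C>0$ with the following property. Let $\mathbf w$ be a rectifier network with one output and $L\ge1$ layers, each of norm 1. Let $\mathbf v$ be a unit vector with $f_{\mathbf w}(\mathbf v)\ge1/\kappa$. Suppose that $\|\tilde{\mathbf W}_\ell-\mathbf W_\ell\|\le\mu\le c\kappa^{-3}$ for all $\ell$. Then $\gamma=f_{\tilde{\mathbf w}}(\mathbf v)/f_{\mathbf w}(\mathbf v)$ is positive, and*

(i) $|\log\gamma|\le C\kappa^3\mu L$;

(ii) $|\gamma^{-1}f_{\tilde{\mathbf w}}(\mathbf x)-f_{\mathbf w}(\mathbf x)|\le C\kappa^2\mu\min\{L,\log(1/\mu)\}\|\mathbf x\|$ *for all* $\mathbf x$;

(iii) *the gradients at $\tilde{\mathbf w}$ satisfy* $\|\mathbf J_\ell(\mathbf v)\|\le4\kappa^2f_{\tilde{\mathbf w}}(\mathbf v)$;

(iv) $M(\tilde{\mathbf w})\le\kappa^3\gamma\exp(C\kappa^6\mu^2L)$.

**Proof.** Define unit vectors $\mathbf v_\ell$ and gains $g_\ell\in(0,1]$ by $\mathbf v_0=\mathbf v$ and $\sigma_\ell(\mathbf W_\ell\mathbf v_{\ell-1})=g_\ell\mathbf v_\ell$. Then $\mathbf v_L=1$ and $g_1\cdots g_L=f_{\mathbf w}(\mathbf v)$. Hence the product of the gains over any set of layers is at least $1/\kappa$. Put $s_\ell=(1-g_\ell^2)^{1/2}$, so that $s_\ell\le1/(2g_\ell)$. Since $\|\mathbf W_\ell\|=1$ and $\|\mathbf W_\ell\mathbf v_{\ell-1}\|\ge g_\ell$,
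$$
\|\mathbf W_\ell\mathbf e\|\le s_\ell\|\mathbf e\|\qquad\text{for }\mathbf e\perp\mathbf v_{\ell-1}.
$$

The first step is to show by induction that $\tilde{\mathbf h}_\ell(\mathbf v)$ is a positive multiple of $\mathbf v_\ell+\mathbf e_\ell$, where
$$
\mathbf e_\ell\perp\mathbf v_\ell,\qquad\|\mathbf e_\ell\|\le9\mu(g_1\cdots g_\ell)^{-2}\le9\kappa^2\mu.
$$
This is trivial for $\ell=0$. If it holds for $\ell-1$ then $\sigma_\ell(\tilde{\mathbf W}_\ell(\mathbf v_{\ell-1}+\mathbf e_{\ell-1}))=g_\ell\mathbf v_\ell+\mathbf z$, where
$$
\|\mathbf z\|\le s_\ell\|\mathbf e_{\ell-1}\|+2\mu\le g_\ell/4.
$$
Therefore
$$
\|\mathbf e_\ell\|\le\frac{4\|\mathbf z\|}{3g_\ell}\le g_\ell^{-2}\Big(\frac23\|\mathbf e_{\ell-1}\|+\frac83\mu\Big),
$$
which completes the induction.

The perturbed network therefore has its own unit vectors $\tilde{\mathbf v}_\ell$ and gains $\tilde g_\ell>0$, with $\tilde{\mathbf v}_L=1$ and $\|\tilde{\mathbf v}_\ell-\mathbf v_\ell\|\le9\kappa^2\mu$. Put $\eta=10\kappa^2\mu$. For small $c$,
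$$
|\tilde g_\ell-g_\ell|\le\eta\le g_\ell/10.
$$
Since $\gamma=\prod_\ell\tilde g_\ell/g_\ell$, this proves (i). Moreover, for $\mathbf e\perp\tilde{\mathbf v}_{\ell-1}$,
$$
\|\tilde{\mathbf W}_\ell\mathbf e\|\le(s_\ell+\eta)\|\mathbf e\|\le\omega_\ell\tilde g_\ell\|\mathbf e\|,\qquad\text{where }\omega_\ell=\frac2{3g_\ell^2}. \tag{A.2}
$$
The product of the $\omega_\ell$ over any $j$ layers is at most $\kappa^2(2/3)^j$.

(ii). Write
$$
\tilde{\mathbf h}_\ell(\mathbf x)/(\tilde g_1\cdots\tilde g_\ell)=\tilde a_\ell\tilde{\mathbf v}_\ell+\mathbf z_\ell,\qquad\mathbf z_\ell\perp\tilde{\mathbf v}_\ell.
$$
For $1\le\ell<L$, both $\tilde{\mathbf h}_\ell(\mathbf x)$ and $\tilde{\mathbf v}_\ell$ have non-negative coordinates, so $\tilde a_\ell\ge0$. Homogeneity, the Lipschitz property and (A.2) give
$$
\|(\tilde a_{\ell+1}-\tilde a_\ell)\tilde{\mathbf v}_{\ell+1}+\mathbf z_{\ell+1}\|\le\omega_{\ell+1}\|\mathbf z_\ell\|.
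$$
This bounds both $|\tilde a_{\ell+1}-\tilde a_\ell|$ and $\|\mathbf z_{\ell+1}\|$. Since $\|\mathbf z_1\|\le2\omega_1\|\mathbf x\|$, summation yields
$$
|\tilde a_L-\tilde a_m|\le4\kappa^2(2/3)^m\|\mathbf x\|,\qquad1\le m\le L. \tag{A.3}
$$
The same holds for the coefficients $a_\ell$ of the unperturbed network. Take $m=\min\{L,\lceil3\log(1/\mu)\rceil\}$. The left side of (A.3) is then at most $4\kappa^2\mu\|\mathbf x\|$.

For every input,
$$
\|\tilde{\mathbf h}_m(\mathbf x)-\mathbf h_m(\mathbf x)\|\le\{(1+\mu)^m-1\}\|\mathbf x\|\le2m\mu\|\mathbf x\|.
$$
Also $\|\mathbf h_m(\mathbf v)\|\ge1/\kappa$, and $2m\mu\le1/(2\kappa)$ for small $c$. Now $\tilde a_m=\langle\tilde{\mathbf h}_m(\mathbf x),\iota(\tilde{\mathbf h}_m(\mathbf v))\rangle$, where the inversion $\iota(\mathbf h)=\mathbf h/\|\mathbf h\|^2$ satisfies
$$
\|\iota(\mathbf h)-\iota(\mathbf h')\|=\frac{\|\mathbf h-\mathbf h'\|}{\|\mathbf h\|\,\|\mathbf h'\|}.
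$$
Hence $|\tilde a_m-a_m|\le8\kappa^2m\mu\|\mathbf x\|$, and so $|\tilde a_L-a_L|\le16\kappa^2m\mu\|\mathbf x\|$. As $\tilde a_L=f_{\tilde{\mathbf w}}(\mathbf x)/f_{\tilde{\mathbf w}}(\mathbf v)$, multiplication by $f_{\mathbf w}(\mathbf v)\le1$ gives (ii).

(iii). By convexity it is enough to treat (2.2) with fixed slopes. Put $y=f_{\tilde{\mathbf w}}(\mathbf v)$ and $\beta_\ell=\|\mathbf b_\ell\|\,\|\tilde{\mathbf h}_\ell(\mathbf v)\|/y$. By (A.1), the component of $\tilde{\mathbf W}_\ell^T\mathbf b_\ell$ along $\tilde{\mathbf v}_{\ell-1}$ is $y/\|\tilde{\mathbf h}_{\ell-1}(\mathbf v)\|$. By (A.2), the orthogonal component has norm at most $\omega_\ell\tilde g_\ell\|\mathbf b_\ell\|$. Thus $\beta_L=1$ and $\beta_{\ell-1}\le1+\omega_\ell\beta_\ell$. It follows that
$$
\|\mathbf J_\ell(\mathbf v)\|=y\beta_\ell/\tilde g_\ell\le2y\,\omega_\ell\beta_\ell\le2y\kappa^2\sum_{j\ge1}(2/3)^j=4\kappa^2y.
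$$

(iv). For the rectifier and the identity, $\langle\sigma(\mathbf u),\mathbf u\rangle=\|\sigma(\mathbf u)\|^2$. Hence $\langle\tilde{\mathbf W}_\ell,\tilde{\mathbf v}_\ell\tilde{\mathbf v}_{\ell-1}^T\rangle=\tilde g_\ell$, and similarly $\|\mathbf W_\ell-g_\ell\mathbf v_\ell\mathbf v_{\ell-1}^T\|=s_\ell$. Therefore
$$
\|\tilde{\mathbf W}_\ell\|^2-\tilde g_\ell^2\le\|\tilde{\mathbf W}_\ell-g_\ell\tilde{\mathbf v}_\ell\tilde{\mathbf v}_{\ell-1}^T\|^2\le(s_\ell+2\eta)^2,
$$
and so
$$
\|\tilde{\mathbf W}_\ell\|^2/\tilde g_\ell^2\le1+3s_\ell^2/g_\ell^2+10\kappa^2\eta^2\le g_\ell^{-6}\exp(10\kappa^2\eta^2).
$$
Multiplying over $\ell$ and using $\prod_\ell\tilde g_\ell\le\gamma$ gives (iv). □

**Proof of Theorem 1.** Normalise so that $\|\mathbf W^0_\ell\|=\|\mathbf x_*\|=1$, and apply the Lemma to $\mathbf w_0$ with $\mathbf v=\mathbf x_*$. Put $y(t)=f_{\mathbf w(t)}(\mathbf x_*)$. By (A.1),
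$$
\dot y=(d_*-y)\sum_\ell\|\mathbf J_\ell\|^2,
$$
so $y$ moves monotonically from $y(0)>0$ towards $d_*$.

As long as $\mathbf w(t)$ is in the neighbourhood of $\mathbf w_0$ covered by the Lemma, (A.1) and part (iii) give $y/2\le\|\mathbf J_\ell\|\le4\kappa^2y$. Hence
$$
\|\dot{\mathbf W}_\ell\|\le4\kappa^2y|d_*-y|\le\frac{16\kappa^2}L\,\frac{|\dot y|}y.
$$
By part (i), $|\log(y(0)/d_*)|\le C\kappa^3\varepsilon L$. The factors $L$ cancel, so the path of each layer has length at most $C\kappa^5\varepsilon$.

If $\varepsilon\le c\kappa^{-8}$ with $c$ small, the path therefore never leaves the neighbourhood, and it converges. Since $\sum_\ell\|\mathbf J_\ell\|^2$ is bounded below, $y\to d_*$. At the limit $\gamma=1$, and part (ii) with $\mu=C\kappa^5\varepsilon$ gives (3.1). □

**Proof of Theorem 2.** In this proof constants depend only on $\kappa$. Normalise so that $\|\mathbf W^0_\ell\|=\|\mathbf X\|_{\rm op}=1$. At $\mathbf w_0$ one then has $\sum_{i\in A}\|\mathbf h_1(\mathbf x_i)\|^2\le1$, and
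$$
1/\kappa\le\|\mathbf D_2\|\le\|\mathbf D\|\le1.
$$
So some $i\in A_2$ has $d_i\ne0$ and $\|\mathbf h_1(\mathbf x_i)\|\le\kappa|d_i|$. By changing the signs of the last layer and of all targets, assume that $d_i>0$. The Lemma then applies to the network formed by layers $2,\dots,L$, with $\mathbf v$ the direction of $\mathbf h_1(\mathbf x_i)$.

Suppose that each layer of $\mathbf w$ is within $\mu\le c$ of that of $\mathbf w_0$. The matrix of states of the first hidden layer changes by at most $\mu$ in norm. Hence part (ii) of the Lemma gives
$$
\|\gamma^{-1}f_{\mathbf w}(\mathbf X)-\mathbf D\|\le C\mu\min\{L,\log(1/\mu)\}.
$$
A bound of the same form follows for $|p/\gamma-1|$, where
$$
p=\langle f_{\mathbf w}(\mathbf X_2),\mathbf D_2\rangle/\|\mathbf D_2\|^2.
$$
Together with parts (i) and (iv), this yields, with $B=4\kappa^3$,
$$
\|f_{\mathbf w}(\mathbf X)-p\mathbf D\|\le Cp\,\psi(\mu),\qquad|\log p|\le C\mu L,\qquad M(\mathbf w)\le Bp\,e^{C\mu^2L}. \tag{A.4}
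$$

Put $\mu=K\varepsilon$, where $K\ge2$ will be chosen below. Once $K$ and a small constant $c_1$ have been fixed, the constants in the theorem can be chosen so that $\mu$ is as small as required and $\psi(\mu)\le c_1\tau$. Neither $c_1$ nor the constants in (A.5) and (A.6) will depend on $K$.

Suppose first that (3.3) fails at time 0. Let $[0,T)$ be the largest interval on which the following three conditions hold:

1. each layer is at distance less than $\mu$ from that of $\mathbf w_0$;
2. $M(\mathbf w)<3Bp$;
3. (3.3) fails.

Condition 2 holds initially, because $M=p=r^L$ in case (a), and by (A.4) in case (b). So $T>0$.

*Motion on $[0,T)$.* In (2.2), $\|\mathbf b_\ell\|\le\prod_{j>\ell}\|\mathbf W_j\|$. The matrix with rows $\mathbf h_{\ell-1}(\mathbf x_i)^T$ has operator norm at most $\prod_{j<\ell}\|\mathbf W_j\|$. Hence, for any vector $\mathbf y$,
$$
\Big\|\sum_{i\in A_2}y_i\mathbf J_\ell(\mathbf x_i)\Big\|\le2M(\mathbf w)\|\mathbf y\|\le6Bp\|\mathbf y\|.
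$$
Put $\mathbf G_\ell=\sum_{i\in A_2}d_i\mathbf J_\ell(\mathbf x_i)$. By (A.1), $\langle\mathbf G_\ell,\mathbf W_\ell\rangle=p\|\mathbf D_2\|^2$. Using (2.1) and (A.4), one obtains
$$
\dot{\mathbf W}_\ell=(1-p)\mathbf G_\ell+\mathbf E_\ell,\qquad cp\le\|\mathbf G_\ell\|\le Cp,\qquad\|\mathbf E_\ell\|\le Cp^2\psi(\mu). \tag{A.5}
$$

Since (3.3) fails, $\tau<|1-p|+Cp\,\psi(\mu)$. Considering $p\le2$ and $p>2$ separately shows that, for small $c_1$,
$$
|1-p|\ge\tfrac14\tau\max(1,p).
$$
Decreasing $c_1$ if necessary gives $\|\mathbf E_\ell\|\le\frac12|1-p|\,\|\mathbf G_\ell\|$. By (A.1), $\|\mathbf D_2\|^2\dot p=\sum_\ell\langle\mathbf G_\ell,\dot{\mathbf W}_\ell\rangle$. Thus $p$ moves monotonically towards 1, and
$$
|\dot p|\ge cL|1-p|p^2,\qquad\|\dot{\mathbf W}_\ell\|\le\frac CL\,\frac{|\dot p|}p. \tag{A.6}
$$
The first inequality shows that $T<\infty$. By the second, and by (A.4) at $\mathbf w_1$ with $\varepsilon$ in place of $\mu$, each layer travels a distance at most $C'\varepsilon$. Take $K=C'+2$. Then condition 1 still holds at time $T$.

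*Condition 2 at time $T$.* In case (b), (A.4) gives $M\le2Bp$ when $\varepsilon^2L$ is small enough. In case (a), $p<1$. Let $\mathbf G_\ell^\perp$ be the component of $\mathbf G_\ell$ orthogonal to $\mathbf W_\ell$. Completing the square and using (A.5) and (A.6) gives
$$
\frac d{dt}\log\frac pM=\frac{\sum_\ell\langle\mathbf G_\ell^\perp,\dot{\mathbf W}_\ell\rangle}{p\|\mathbf D_2\|^2}\ge-\frac{\sum_\ell\|\mathbf E_\ell\|^2}{4p(1-p)\|\mathbf D_2\|^2}\ge-C\psi(\mu)^2\frac{\dot p}{(1-p)^2}.
$$
Initially $p=M$, and $1-p\ge\tau/4$ throughout. Hence $\log(M/p)\le C\psi(\mu)^2/\tau\le\log2$ for small $\mu$. In both cases condition 2 still holds at time $T$.

It follows that $T$ is the first time at which (3.3) holds. If (3.3) holds initially, put $T=0$. In either case the Cauchy–Schwarz inequality gives $|1-p|\le\tau$ at time $T$, and (3.4) follows from the first inequality in (A.4). □

**Proof of the Corollary.** With probability at least $1-2e^{-t^2/2}$,
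$$
\text{all singular values of }\mathbf X\text{ lie within }\sqrt N+t\text{ of }\sqrt n \tag{A.7}
$$
(Davidson and Szarek, 2001, Theorem II.13). Let $\mathbf X^+$ be the Moore–Penrose inverse of $\mathbf X$. Since the targets are non-negative, one node with incoming weights $\mathbf X^+\mathbf D$, followed by a chain of unit weights, realises all the associations. Thus $M(\mathbf w_0)\le\|\mathbf X^+\mathbf D\|$.

By (A.7) and the law of large numbers, with probability tending to 1, (3.2) holds with
$$
\kappa=\frac{2(1+\sqrt\alpha)}{(1-\sqrt\alpha)\sqrt q},
$$
and $\|\mathbf D_2\|^2\le2q\|\mathbf D_1\|^2/(1-q)$. The error on $A_1$ before relearning is $(1-r_0)\|\mathbf D_1\|$, and $\varepsilon\le L^{-1}\log(1/r_0)$. Now apply case (a) of Theorem 2. □

**Proof of Theorem 3.** For a set $S$ of associations put
$$
Y(S)=\inf\Big\{\sum_{i\in S}Q(\boldsymbol\theta,\mathbf d_i):\|\mathbf W_2\|=\dots=\|\mathbf W_L\|=1\Big\}.
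$$
This is a lower semicontinuous function of the targets. It is superadditive: $Y(S\cup S')\ge Y(S)+Y(S')$ for disjoint $S$ and $S'$. It is at least $\sum_{i\in S}\|\mathbf d_i\|^2$, and by (A3) its mean is at most a constant times $|S|$.

Kingman's (1968) theorem states that an integrable stationary ergodic superadditive process with linearly bounded mean has an almost surely constant growth rate. Here that rate is a number $y\in(0,\infty)$. Hence, in probability,
$$
Y(A)/N\to y,\qquad Y(A_2)/Y(A)\to q,\qquad Y(A_1)/Y(A)\to1-q. \tag{A.8}
$$

Fix a small $\eta>\sqrt\alpha$. Divide the inputs by $\sqrt n$, and scale the targets so that $Y(A)=1$. By (A.7) and (A.8), with probability tending to 1, the singular values of $\mathbf X$ lie in $[1-\eta,1+\eta]$ and
$$
Y(A_2)\ge q-\eta,\qquad Y(A_1)\ge1-q-\eta.
$$
On this event the argument is deterministic. The constants implied by $O(\cdot)$ depend only on $L$, $r$ and $q$.

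*The learned network.* By homogeneity, every network that realises $A_j$ satisfies
$$
\|\mathbf X_j\mathbf W_1^T\|\prod_{\ell\ge2}\|\mathbf W_\ell\|\ge Y(A_j)^{1/2}, \tag{A.9}
$$
and the same holds for $A$. Conversely, any matrix $\mathbf U$ of arguments of $F_{\boldsymbol\theta}$ is produced by $\mathbf W_1^T=\mathbf X^+\mathbf U$. Thus $M(\mathbf w_0)=1+O(\eta)$, and by balance $\|\mathbf W^0_\ell\|=1+O(\eta)$ for all $\ell$.

By (A.9), the squared norms of $\mathbf X_2(\mathbf W_1^0)^T$ and $\mathbf X_1(\mathbf W_1^0)^T$ are at least $q-O(\eta)$ and $1-q-O(\eta)$. Their sum is at most $1+O(\eta)$. Therefore
$$
\|\mathbf X_2(\mathbf W_1^0)^T\|=\sqrt q+O(\eta). \tag{A.10}
$$

*An upper bound for the distance.* The set
$$
\mathcal C=\Big\{\mathbf z\in(0,\infty)^L:\prod_\ell z_\ell\ge\sqrt q\Big\}
$$
is closed and convex, and it does not contain $\mathbf z^1=r(\sqrt q,1,\dots,1)$. By uniqueness, its nearest point to $\mathbf z^1$ has the form $\mathbf z^*=(a\sqrt q,b,\dots,b)$. The Lagrange conditions, with a positive multiplier, are exactly (4.1) with $a,b>r$.

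Let $\mathbf P$ be the orthogonal projection onto the span of the inputs of $A_2$. Consider the network with first layer $r\mathbf W_1^0+(a-r)\mathbf W_1^0\mathbf P$ and other layers $b\mathbf W^0_\ell$. It realises $A_2$, because $ab^{L-1}=1$. By (A.10), $\|\mathbf W_1^0\mathbf P\|=\sqrt q+O(\eta)$. Hence
$$
\|\mathbf w_2-\mathbf w_1\|^2\le\|\mathbf z^*-\mathbf z^1\|^2+O(\eta). \tag{A.11}
$$

*A lower bound for the distance.* Let $\mathbf W_\ell$ now denote the layers of $\mathbf w_2$. Put $\mathbf V_1=\mathbf X_2\mathbf W_1^T$, put $\mathbf V_\ell=\mathbf W_\ell$ for $\ell\ge2$, and put $z_\ell=\|\mathbf V_\ell\|$. Define $\mathbf V^0_\ell$ and $z^0_\ell$ in the same way from $\mathbf w_0$, so that $r\mathbf z^0=\mathbf z^1+O(\eta)$.

By (A.11) the $z_\ell$ are bounded above, and by (A.9) their product is at least $\sqrt{q-\eta}$. So they are bounded away from zero, and $\mathbf z$ is within $O(\eta)$ of $\mathcal C$. Convexity of $\mathcal C$ gives
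$$
\|\mathbf z-\mathbf z^1\|^2\ge\|\mathbf z^*-\mathbf z^1\|^2+\|\mathbf z-\mathbf z^*\|^2-O(\eta).
$$
Separating lengths from directions gives the identity
$$
\|\mathbf V_\ell-r\mathbf V^0_\ell\|^2=(z_\ell-rz_\ell^0)^2+rz_\ell z_\ell^0\,\Big\|\frac{\mathbf V_\ell}{z_\ell}-\frac{\mathbf V^0_\ell}{z_\ell^0}\Big\|^2.
$$
The sum of the left sides is at most $\|\mathbf w_2-\mathbf w_1\|^2+O(\eta)$. Comparison with (A.11) shows that
$$
\|\mathbf z-\mathbf z^*\|^2+\sum_\ell\Big\|\frac{\mathbf V_\ell}{z_\ell}-\frac{\mathbf V^0_\ell}{z_\ell^0}\Big\|^2=O(\eta).
$$
Thus $\mathbf W_\ell=b\mathbf W^0_\ell+O(\sqrt\eta)$ for $\ell\ge2$.

*The outputs on $A_1$.* The change $\boldsymbol\Delta=\mathbf W_1-r\mathbf W_1^0$ satisfies $\boldsymbol\Delta=\boldsymbol\Delta\mathbf P$, since otherwise $\boldsymbol\Delta\mathbf P$ would give a nearer solution. As $\mathbf X_1\mathbf X_2^T$ is a block of $\mathbf X\mathbf X^T-\mathbf I_N$, one has $\|\mathbf X_1\mathbf P\|_{\rm op}=O(\eta)$. Hence
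$$
\mathbf X_1\mathbf W_1^T=r\mathbf X_1(\mathbf W_1^0)^T+O(\eta).
$$
The Lipschitz property and homogeneity now give
$$
f_{\mathbf w_2}(\mathbf X_1)=rb^{L-1}\mathbf D_1+O(\sqrt\eta).
$$

In the original units the error term is $O(\sqrt{\eta Y(A)})$, and $Y(A)/\|\mathbf D_1\|^2$ tends in probability to $y/\{(1-q)\mathrm E\|\mathbf d\|^2\}$. Letting $\eta$ decrease to $\sqrt\alpha$ proves (4.2). Statements (i) and (ii) follow, because $f_{\mathbf w_1}(\mathbf X_1)=r^L\mathbf D_1$ and $r^L<\lambda<1$. □

**Proof of Theorem 4.** Write $f_{\mathbf w}(\mathbf x)=\boldsymbol\beta^T\mathbf x$. Every solution has $M\ge\|\boldsymbol\beta\|\ge\|\mathbf X^+\mathbf D\|$, and a minimal one attains equality. Hence $\boldsymbol\beta_0=\mathbf X^+\mathbf D$. After normalising so that $\|\boldsymbol\beta_0\|=1$, equality also forces $\mathbf W_\ell^0=\mathbf u_\ell\mathbf u_{\ell-1}^T$, where the $\mathbf u_\ell$ are unit vectors, $\mathbf u_0=\boldsymbol\beta_0$ and $\mathbf u_L=1$.

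Substitution shows that the unique solution of (2.1) is $\mathbf W_1=\mathbf u_1\mathbf z^T$ and $\mathbf W_\ell=s\mathbf W_\ell^0$ for $\ell\ge2$, where
$$
\dot{\mathbf z}=s^{L-1}\mathbf X_2^T\mathbf e,\qquad\dot s=s^{L-2}\mathbf z^T\mathbf X_2^T\mathbf e,\qquad\mathbf e=\mathbf D_2-\mathbf X_2\boldsymbol\beta,\qquad\boldsymbol\beta=s^{L-1}\mathbf z.
$$
With $\mathbf P$ as before, $s^2-\|\mathbf z\|^2$ and $(\mathbf I_n-\mathbf P)\mathbf z$ are constant in time. Hence
$$
\|\boldsymbol\beta\|=s^L,\qquad(\mathbf I_n-\mathbf P)\boldsymbol\beta=rs^{L-1}(\mathbf I_n-\mathbf P)\boldsymbol\beta_0. \tag{A.12}
$$
Since $\|\mathbf e\|$ decreases from $(1-r^L)\|\mathbf D_2\|$, $s$ stays away from zero. Also
$$
\frac d{dt}\|\mathbf e\|^2\le-2s^{2L-2}\|\mathbf X_2^T\mathbf e\|^2.
$$
So $\mathbf e\to\mathbf 0$, and $\mathbf P\boldsymbol\beta\to\mathbf P\boldsymbol\beta_0=\mathbf X_2^+\mathbf D_2$.

Dividing (5.1) by $\Lambda^2$ shows that its positive root is unique. The root increases continuously and strictly from $r^L$ to $r$ as $\pi$ goes from 0 to 1. By (A.12), $rs^{L-1}$ satisfies (5.1) up to an error tending to zero, with $\pi=\|\mathbf X_2^+\mathbf D_2\|^2/\|\mathbf X^+\mathbf D\|^2$. It therefore converges to $\Lambda(\pi)$, and
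$$
\mathbf D_1-f_{\mathbf w_2}(\mathbf X_1)=\{1-\Lambda(\pi)\}(\mathbf D_1-\mathbf X_1\mathbf X_2^+\mathbf D_2).
$$

Return to the original units. Given the targets, $\|\mathbf D\|^2/\|\mathbf X^+\mathbf D\|^2$ has the $\chi^2_{n-N+1}$ distribution (Muirhead, 1982, Theorem 3.2.12), and the analogous statement holds for $A_2$. Thus, in probability,
$$
\pi\to\pi_\alpha,\qquad\|\mathbf X_2^+\mathbf D_2\|^2\to\frac{q\alpha}{1-q\alpha}\,\mathrm E\,d^2.
$$
Given $\mathbf X_2$ and $\mathbf D$, the vector $\mathbf X_1\mathbf X_2^+\mathbf D_2$ has independent centred normal coordinates with variance $\|\mathbf X_2^+\mathbf D_2\|^2$. Hence
$$
\|\mathbf D_1-\mathbf X_1\mathbf X_2^+\mathbf D_2\|^2/\|\mathbf D_1\|^2\to1/(1-q\alpha),
$$
which proves (5.2).

The limit in (5.2) is continuous and strictly increasing in $\alpha$. It is less than 1 at $\alpha=0$, and it tends to $1/(1-q)>1$ as $\alpha\to1$. This gives $\alpha_c$. □
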